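\documentclass[aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Exact Efficient Frontier under Many Risk Constraints\\
and the Solvability Threshold of Gaussian Polynomial Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The primal-dual problem of risk minimization and return maximization in the
mean-variance model is solved when the risk of a portfolio of $N$ assets must
take the same value on each of $\ka N$ independent sets of Gaussian scenarios,
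each of size $\alpha N$ with $\alpha>1$. For every $0<\ka<1$, we obtain the
limiting efficient frontier in closed form and prove that the primal and dual
frontiers are inverse to each other. In this range, the replica symmetric
frontier is exact if and only if $\ka\le2/3$. The proof rests on two results
about $\ka n$ independent and identically distributed isotropic Gaussian
polynomial equations on a sphere in $\RR^n$. For every fixed degree of at least
two, we prove a variational formula for the least-squares ground state and
determine the sharp threshold for exact solvability. For quadratic equations
with $\ka<1$, we solve the variational problem explicitly, including its phase
with full replica symmetry breaking.
\end{abstract}
\maketitle

\section{Introduction}

In the mean-variance model \cite{Markowitz}, an investor optimizes against an
observed sample of returns. Portfolio selection is therefore a quenched
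disordered system, and it has been studied extensively from this viewpoint.
Ciliberti and M\'ezard applied replica analysis to risk minimization \cite{CM}.
El Karoui quantified the underestimation of risk along the sample frontier
\cite{EK}, and Varga-Haszonits et al.\ computed the estimation error along that
frontier with replicas \cite{VH}. Shinzato compared the minimization of risk at
a prescribed return with the maximization of return at a prescribed risk, and
found that the two quenched frontiers are inverse functions \cite{Shinzato}.
Tada et al.\ obtained a similar relation between risk and investment
concentration from random matrix theory \cite{Tada}.

The dual problem of Ref.~\cite{Shinzato} has an unusual feature. Its risk
constraint is an equality, so that the portfolio lies on a random quadric. One
such constraint is harmless, and both Lagrange multipliers and the replica
symmetric ansatz give the correct answer. An investor who prescribes the risk in
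many market environments, however, must optimize over an intersection of many
random quadrics. Nonconvex constraints can turn portfolio selection into a spin
glass \cite{GBP}. It is then natural to ask what the frontier is, whether the
primal-dual structure survives, and where replica symmetry ends.

These questions lead to a basic problem about random equations: when does a
system of $\ka n$ Gaussian polynomial equations have a solution on a sphere in
$\RR^n$? Fyodorov introduced the associated least-squares problem
\cite{Fyodorov}, and Fyodorov and Tublin analyzed the linear case \cite{FT}.
Urbani treated the quadratic case with replicas and located the threshold by
solving the equations of full replica symmetry breaking numerically
\cite{Urbani}. Kent-Dobias estimated the threshold from the average Euler
characteristic of the solution set \cite{KD}. On the rigorous side, Subag
studied the zero sets of large random systems by the second moment method
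\cite{SubagZero}. Montanari and Subag gave upper and lower bounds on the
threshold and computed the value reached by a two-phase algorithm \cite{MS}. To
our knowledge, the exact threshold of the general inhomogeneous problem has not
been established, even in degree two.

The aim of this paper is to determine that threshold and to use it to solve the
portfolio problem. Theorem~\ref{thm1} gives the ground state and the solvability
threshold in every fixed degree. Theorem~\ref{thm2} evaluates both in closed form
for quadratic systems with $\ka<1$. Theorem~\ref{thm3} gives the primal and dual
frontiers for Gaussian returns under $\ka N$ equal-risk constraints.

Several of the methods come from earlier work. One half of Theorem~\ref{thm1}
uses Guerra's hierarchical fields \cite{Guerra} and Mourrat's idea of obtaining
the Ghirlanda--Guerra identities at an optimum over fields and perturbations
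\cite{Mourrat}. The other half follows the scheme of Aizenman, Sims, and Starr
\cite{ASS}. Free energy formulas have recently been proved for other nonconvex
models, including multispecies spin glasses \cite{CIM,CCM} and the spherical
perceptron \cite{OpenAI}, in which each constraint is a function of one linear
form. Our argument is shortened by treating the removal of a dimension as the
addition of a linear equation, so that a single cavity computation gives both
the energy and the entropy. The passage from approximate to exact solutions is a
variant of Hessian descent \cite{Subag,MS,MS2}.

The rest of the paper proceeds as follows. Section~\ref{sec2} formulates the
problems, Section~\ref{sec3} states the results, and Section~\ref{sec4} compares
their numerical values with earlier predictions. Section~\ref{sec5} contains
conclusions and open questions. The proofs are in the appendices.

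\section{Model setting}\label{sec2}

\subsection{Primal problem}

We consider $N$ assets, with short selling allowed, and $k$ sets of $p$
scenarios. The centered return rate of asset $i$ in scenario $\mu$ of set $j$ is
$s x^j_{i\mu}$, where $s>0$ and the $x^j_{i\mu}$ are independent standard normal
variables. We write $X_j=(x^j_{i\mu})\in\RR^{N\times p}$. The vector of means
$r\in\RR^N$ is deterministic, and the empirical mean $m_N$ and variance
$\sigma_N^2$ of its entries converge to $m$ and $\sigma^2>0$. Independent random
means, as in Ref.~\cite{Shinzato}, are covered by conditioning. Limits are taken
with
\begin{equation}
N\to\infty,\qquad p/N\to\alpha\in(1,\infty),\qquad k/N\to\ka\in(0,\infty).
\end{equation}
The abbreviation w.h.p.\ means with probability tending to one.

The investment risk of a portfolio $w\in\RR^N$ on set $j$ and its investment
concentration are
\begin{equation}
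\cH_j(w)=\frac{s^2}{2N}|X_j^\T w|^2,\qquad q_w=\frac{|w|^2}{N}.
\end{equation}
We call $w$ \emph{balanced} if $\cH_1(w)=\dots=\cH_k(w)$. With
$e=(1,\dots,1)^\T$, the primal problem is
\begin{equation}\label{primal}
\ve_N(R)=\min\left\{\cH_1(w)/N:\ e^\T w=N,\ r^\T w=NR,\ w\text{ is balanced}\right\}.
\end{equation}

\subsection{Dual problem}

The dual problem prescribes the risk on every set and maximizes the expected
return:
\begin{equation}\label{dual}
R'_N(\ve')=\max\left\{r^\T w/N:\ e^\T w=N,\ \cH_j(w)=N\ve'\text{ for all }j\right\}.
\end{equation}
For $k=1$, Eqs.~(\ref{primal}) and (\ref{dual}) are the two problems of
Ref.~\cite{Shinzato}.

Both problems reduce to a system of equations. Put
$b_N(R)=1+(R-m_N)^2/\sigma_N^2$. The portfolios with $e^\T w=N$ and $r^\T w=NR$
are the vectors $w=\sqrt{Nb_N(R)}\,(a+z)$. Here, $a$ is a unit vector in
$\mathrm{span}(e,r)$ determined by $R$, and $z$ ranges over the orthogonal
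complement of this plane, which we identify with $\RR^n$, $n=N-2$. Then
\begin{equation}\label{reduce}
\frac{\cH_j(w)}N=\frac{s^2p}{2N}\,b_N(R)\Big(1+|z|^2+\sqrt{2/p}\;W_j(z)\Big),\qquad
W_j(z)=\frac{|X_j^\T(a+z)|^2-p|a+z|^2}{\sqrt{2p}} .
\end{equation}
The $W_j$ are independent centered quadratic polynomials with
$\E W_j(z)W_j(z')=(1+z\cdot z')^2$.

\subsection{Gaussian polynomial equations}

Let $\xi(q)=\sum_d\xi_dq^d$ be a fixed polynomial of degree at least two with
nonnegative coefficients. For $z\in\RR^n$ and $j\le k$, where $k/n\to\ka$, set
\begin{equation}
Y_j(z)=\sum_d\sqrt{\xi_d}\sum_{i_1,\dots,i_d}g^j_{i_1\cdots i_d}z_{i_1}\cdots z_{i_d},
\end{equation}
with independent standard normal coefficients. Thus
$\E Y_j(z)Y_j(z')=\xi(z\cdot z')$. We write $Y=(Y_1,\dots,Y_k)$ and, for
$\rho>0$,
\begin{equation}
\Sp_\rho=\{z\in\RR^n:|z|^2=\rho\},\qquad
E_n(\rho)=\frac1n\min_{z\in\Sp_\rho}|Y(z)|^2 .
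\end{equation}

\section{Quenched analysis}\label{sec3}

\subsection{Equations of arbitrary degree}

Let $\cA_\rho$ be the set of functions $\Delta(q)=\chi+\int_q^\rho x(u)\,du$ on
$[0,\rho]$, where $\chi>0$ and $x$ is bounded, nonnegative, and nondecreasing.
The function $x$ is the zero-temperature Parisi order parameter. Define
\begin{align}
D(q)&=\chi\xi'(\rho)+\int_q^\rho x\,\xi'\,du=\xi'(q)\Delta(q)+\int_q^\rho\xi''\Delta\,du,\label{defD}\\
\cF_\rho(\Delta)&=\frac{\ka\xi(0)}{1+D(0)}+\int_0^\rho\left(\frac{\ka\xi'(q)}{1+D(q)}-\frac1{\Delta(q)}\right)dq,\\
\cE(\rho)&=\sup_{\Delta\in\cA_\rho}\cF_\rho(\Delta),\qquad
\ka_*(\rho)=\inf_{\Delta\in\cA_\rho}
\frac{\int_0^\rho dq/\Delta(q)}{\xi(0)/D(0)+\int_0^\rho\xi'(q)\,dq/D(q)}.\label{kstar}
\end{align}

\begin{theorem}\label{thm1}
Let $\xi$ be as above, and let $\ka>0$ and $\rho>0$.

(i) $E_n(\rho)\to\cE(\rho)$ in probability.

(ii) We have $\ka_*(\rho)\le1$. If $\ka<\ka_*(\rho)$, then w.h.p.\ the system
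$Y(z)=0$ has an exact solution on $\Sp_\rho$. If $\ka>\ka_*(\rho)$, then
$\cE(\rho)>0$, so that w.h.p.\ it has none.
\end{theorem}

Part (i) is proved in Appendices~\ref{appA} and \ref{appB}, and part (ii) in
Appendix~\ref{appD}. The replica symmetric ansatz restricts the supremum to
$x=0$, which gives
\begin{equation}
\cE_\RS(\rho)=\Big(\sqrt{\ka\xi(\rho)}-\sqrt{\rho\xi'(\rho)}\Big)_+^2 .
\end{equation}

\subsection{Quadratic equations}

Now let $\xi(q)=\xi_0+\xi_1q+q^2$, with $\xi_0>0$ and $\xi_1\ge0$, and let
$0<\ka<1$. The function $q\xi'(q)/\xi(q)$ increases from $0$ to $2$, and we let
$\rho_\RS$ be the point at which it equals $\ka$. If $\xi_1>0$, let $\rho_0$ be
the minimizer of the strictly convex function $\xi(q)\xi'(q)/q$ on $(0,\infty)$.
If $\xi_1=0$, let $\rho_0=0$. Define $t_0$ and, when $t_0<1$, the function $h$ on
$[t_0,1]$ by
\begin{equation}\label{defh}
t_0=\sqrt{\frac{\rho_0\xi'(\rho_0)}{\ka\xi(\rho_0)}},\qquad
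h(t)=\sqrt{\frac{\ka\xi(\rho_0)}{2(1-\ka t_0^2)}}\;
\exp\int_{t_0}^t\frac{3\ka u(1-u)}{2-3\ka u^2+\ka u^3}\,du .
\end{equation}

\begin{theorem}\label{thm2}
Let $\xi(q)=\xi_0+\xi_1q+q^2$ with $\xi_0>0$, $\xi_1\ge0$, and let $0<\ka<1$.

(a) If $t_0\ge1$, then $\cE=\cE_\RS$ for all $\rho$. In this case, put
$\rho_*=\rho_\RS$.

(b) If $t_0<1$, put $\rho_*=h(1)-\xi_1/2$. Then $\cE=\cE_\RS$ for
$\rho\le\rho_0$, and $\cE=0$ for $\rho\ge\rho_*$. In between,
\begin{equation}\label{curve}
\rho=t\,h(t)-\frac{\xi_1}2,\qquad \cE(\rho)=2h(t)^2(1-t)^2(1-\ka t^2),\qquad t_0\le t\le1 .
\end{equation}
Moreover, $\rho_*>\rho_\RS$. For $\rho_0<\rho<\rho_*$, the supremum defining
$\cE(\rho)$ is attained, and the order parameter $x$ of every maximizer is
continuous and strictly increasing on $(\rho_0,\rho)$.

In both cases, w.h.p.\ $Y$ has a zero on $\Sp_\rho$ if $\rho>\rho_*$ and has none
if $\rho<\rho_*$.
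\end{theorem}

The proof is in Appendices~\ref{appC} and \ref{appD}. We make two comments.
First, the last statement in (b) is what we mean by full replica symmetry
breaking: no ansatz with finitely many steps is a maximizer.

Second, the proof shows that the curve (\ref{curve}) solves
\begin{equation}\label{ode}
\cE'(\rho)=\max_{g>0}\left\{\frac{\ka\xi'(\rho)}{1+\xi'(\rho)g}-\frac1g-\xi''(\rho)\,\cE(\rho)\,g\right\},
\qquad \cE(\rho_0)=\cE_\RS(\rho_0).
\end{equation}
Up to normalization, this is the equation that describes the polynomial-time
two-phase algorithm of Montanari and Subag \cite{MS}. The attainability of this
value is therefore due to them, although our proof does not use their result.
The new fact is that no point of the sphere does better. Together with their
analysis, Theorem~\ref{thm2} shows that the algorithm is asymptotically optimal
for these quadratic systems.

\subsection{Primal and dual frontiers}

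For $\xi(q)=(1+q)^2$, we have $\rho_0=1/2$ and $t_0^2=2/(3\ka)$. The number
$Q(\ka)=1+\rho_*$ is then
\begin{equation}\label{defQ}
Q(\ka)=\begin{cases}
\dfrac{2}{2-\ka}, & 0<\ka\le\dfrac23,\\[3mm]
\displaystyle\sqrt{\frac{27\ka}{8}}\;\exp\int_{\sqrt{2/(3\ka)}}^1
\frac{3\ka t(1-t)}{2-3\ka t^2+\ka t^3}\,dt, & \dfrac23<\ka<1 .
\end{cases}
\end{equation}
By Theorem~\ref{thm2}(b), $Q(\ka)$ strictly exceeds the replica symmetric value
$2/(2-\ka)$ when $2/3<\ka<1$.

\begin{theorem}\label{thm3}
In the Gaussian model of Section~\ref{sec2}, let $0<\ka<1$ and $Q=Q(\ka)$. The
following limits hold in probability.

(i) For every $R$, the primal problem is feasible w.h.p., and its value and
optimal portfolios satisfy
\begin{equation}\label{resP}
\ve_N(R)\to\frac{s^2\alpha Q}{2}\left(1+\frac{(R-m)^2}{\sigma^2}\right),\qquad
q_w\to Q\left(1+\frac{(R-m)^2}{\sigma^2}\right).
\end{equation}

(ii) If $\ve'<s^2\alpha Q/2$, the dual problem is infeasible w.h.p. If
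$\ve'>s^2\alpha Q/2$, it is feasible w.h.p., and
\begin{equation}\label{resD}
R'_N(\ve')\to m+\sigma\sqrt{\frac{2\ve'}{s^2\alpha Q}-1},\qquad
q_w\to\frac{2\ve'}{s^2\alpha}.
\end{equation}

(iii) If $m>0$, the supremum of the Sharpe ratio $R/\sqrt{2\ve}$ over balanced
portfolios with $e^\T w=N$ tends to $\sqrt{m^2+\sigma^2}/(s\sqrt{\alpha Q})$.

If instead $\ka>1$, both problems are almost surely infeasible for large $N$.
\end{theorem}

The proof is in Appendix~\ref{appE}. For $R>m$, the frontiers (\ref{resP}) and
(\ref{resD}) are inverse functions and give the same concentration. The
primal-dual structure found in Ref.~\cite{Shinzato} thus holds for all
$0<\ka<1$, including the range in which replica symmetry fails. This is a
statement about the limits. We do not claim that the two optimizers coincide at
finite $N$.

The annealed frontier of Ref.~\cite{Shinzato} is Eq.~(\ref{resP}) with $Q=1$.
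With one scenario set, the quenched risk lies below it, by the factor
$(\alpha-1)/\alpha$. With $\ka N$ sets, it lies above it, by a factor that
depends on $\ka$ alone.

\section{Numerical evaluation}\label{sec4}

The numbers in this section come from quadrature of the formulas above and play
no role in the proofs. Equation (\ref{defQ}) gives the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$\ka$ & $1/2$ & $2/3$ & $0.8$ & $0.9$ & $\to1$\\\hline
$Q(\ka)$ & 1.333 & 1.500 & 1.670 & 1.843 & 2.172\\
$2/(2-\ka)$ & 1.333 & 1.500 & 1.667 & 1.818 & 2.000
\end{tabular}
\end{center}
In particular, the cost of balancing stays bounded up to the point at which
balanced portfolios disappear.

In the model of Ref.~\cite{Urbani}, $\ka n$ random quadratic forms with
covariance $q^2/2$ must all equal $V_0>0$ on the unit sphere. This corresponds to
$\xi(q)=2V_0^2+q^2$ (see the end of Appendix~\ref{appD}). For $0<\ka<1$,
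Theorem~\ref{thm2} gives the threshold
\begin{equation}
V_{\rm SAT}=\frac1{\sqrt\ka}\exp\left(-\int_0^1\frac{3\ka t(1-t)}{2-3\ka t^2+\ka t^3}\,dt\right).
\end{equation}
At $\ka=1/4$, this is $1.8670$. The numerical replica estimate, as quoted in
Ref.~\cite{KD}, is $1.871$, and the average Euler characteristic gives
$1.867229$ \cite{KD}. The latter is very close, but it is not exact.

\section{Conclusion and future research}\label{sec5}

We determined the ground state and the solvability threshold of isotropic
Gaussian polynomial systems of fixed degree, and evaluated them explicitly for
underdetermined quadratic systems. This gave the quenched frontier under $\ka N$
equal-risk constraints with Gaussian returns. Replica symmetry holds up to
$\ka=2/3$, whereas the primal-dual structure of the frontier holds for all
$0<\ka<1$.

Several questions remain. We have not treated non-Gaussian returns, scenario sets
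much smaller than $N$, or the critical case $\ka=1$. It would also be useful to
carry the algorithm of Ref.~\cite{MS} over to the portfolio model, and to
describe the optimal order parameter for overdetermined systems and for higher
degrees.

\appendix

\section{Cavity fields}\label{appA}

Constants $c,C>0$ do not depend on $n$. In Appendices~\ref{appA} and \ref{appB},
we take $\rho=1$. This loses nothing, because the substitutions
$\xi(q)\to\xi(\rho q)$ and $\Delta(q)\to\Delta(\rho q)/\rho$ preserve $\cF$ and
$\ka_*$. We write $dz$ for the uniform probability measure on $\Sp_1$,
$\langle\cdot\rangle$ for the average over independent replicas $z^1,z^2,\dots$
from a random measure, and $q_{ab}=z^a\cdot z^b$ for their overlaps.

We use three standard facts from Ref.~\cite{Panchenko}, Chapters 2 and 4. Let
$0=\zeta_0<\zeta_1<\dots<\zeta_L<\zeta_{L+1}=1$, and let
$(v_\lambda)_{\lambda\in\mathbf N^L}$ be the Ruelle probability cascade with
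parameters $\zeta_1,\dots,\zeta_L$. Let $\lambda|l$ be the ancestor of a leaf at
depth $l$, and $\lambda\wedge\lambda'$ the depth of the last common ancestor.
Attach independent standard Gaussian vectors to the nonroot vertices. Let
$f_L(\lambda)$ be a fixed function of the vectors on the path to $\lambda$, with
$\E e^{f_L}<\infty$. Put $f_{l-1}=\zeta_l^{-1}\log\E_le^{\zeta_lf_l}$, where
$\E_l$ integrates the vector at depth $l$.
\begin{itemize}
\item[(F1)] The variable $\log\sum_\lambda v_\lambda e^{f_L(\lambda)}-f_0$ has
mean zero, and its variance is bounded in terms of the $\zeta_l$ only.
\item[(F2)] Two leaves drawn independently with weights proportional to
$v_\lambda e^{f_L(\lambda)}$ satisfy $\lambda^1\wedge\lambda^2\ge l$ with
averaged probability $1-\zeta_l$.
\item[(F3)] Call a sequence of random measures on unit spheres a \emph{GG
sequence} if, for all $d\ge1$, $b\ge2$, and bounded continuous functions $f$ of
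the overlaps of $b$ replicas,
\[
b\,\E\langle fq_{1,b+1}^d\rangle-\E\langle f\rangle\E\langle q_{12}^d\rangle
-\sum_{a=2}^b\E\langle fq_{1a}^d\rangle\to0 .
\]
If the law of $q_{12}$ along such a sequence tends to $\nu$, then $\nu$ is
supported in $[0,1]$ and the array $(q_{ab})$ converges in law. The limit law is
determined by $\nu$ and is continuous in $\nu$. If $\nu$ has atoms
$q_0<\dots<q_L$ of masses $\zeta_{l+1}-\zeta_l$, the off-diagonal limit is
$(q_{\lambda^a\wedge\lambda^b})$, with leaves drawn from the cascade.
\end{itemize}

For a probability measure $\nu$ on $[0,1]$, a polynomial $\psi$ with nonnegative
coefficients, and $\eta>0$, define
\begin{equation}\label{defU}
U(\psi,\eta,\nu)=\frac12\int_0^{\psi(1)}\frac{du}{\eta+\psi(1)-\int\max(u,\psi(q))\,\nu(dq)} .
\end{equation}

\begin{lemma}\label{lem1}
Take a GG sequence whose overlap law tends to $\nu$. Let $G_1,\dots,G_M$ be
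centered Gaussian processes with covariances $\psi_i(z\cdot z')$, independent of
each other and of the measures. Put $\Phi(z)=\exp(-\sum_iG_i(z)^2/2\eta_i)$. Then
\[
\E\log\langle\Phi\rangle\to-\sum_iU(\psi_i,\eta_i,\nu),
\]
and the overlap law of the measure tilted by $\Phi$ also tends to $\nu$.
\end{lemma}

\begin{proof}
For continuous $f$, put $A=\langle\Phi\rangle$ and
$B=\langle f(q_{12})\Phi(z^1)\Phi(z^2)\rangle$. These variables are bounded, and
their joint moments are expectations of continuous functions of finitely many
overlaps. By (F3), $(A,B)$ has a limit law that is continuous in $\nu$. Jensen's
inequality gives $0\le-\log A\le\sum_i\langle G_i^2\rangle/2\eta_i$, which is
bounded in $L^2$. Also, $|B|/A^2\le\sup|f|$. Hence $\E\log A$ and $\E B/A^2$ have
limits that are continuous in $\nu$. Since $U$ is also continuous in $\nu$, it
suffices to compute these limits for a cascade.

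For a cascade, $G_i$ is a sum of independent increments. They have variance
$\psi_i(q_0)$ at the root and $\psi_i(q_l)-\psi_i(q_{l-1})$ at depth $l$. A last
increment of variance $\psi_i(1)-\psi_i(q_L)$ is integrated with exponent one.
Now (F2) gives $\E B/A^2=\int f\,d\nu$. The first claim follows from (F1) and
repeated use of the identity
\[
\frac1\zeta\log\E\exp\left(-\frac{\zeta(y+\sqrt v\,g)^2}{2\eta}\right)
=-\frac{y^2}{2(\eta+\zeta v)}-\frac12\int_0^v\frac{du}{\eta+\zeta u},
\]
where $g$ is standard normal and the root corresponds to the limit $\zeta\to0$.
\end{proof}

Let $P_d$, $d\ge1$, be independent centered Gaussian processes with covariances
$(z\cdot z')^d$. Attach independent standard Gaussian vectors
$g_{\lambda|l}\in\RR^n$ to all vertices, including the root. For $\beta>0$,
$\gamma\in[0,3]^{\mathbf N}$, and $\pi\in[0,\infty)^{L+1}$, set
\begin{equation}\label{defZ}
Z=\sum_\lambda v_\lambda\int\exp\Big(-\frac\beta2\sum_{i\le j}Y_i(z)^2
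+\sum_{l=0}^L\sqrt{n\pi_l}\,g_{\lambda|l}\cdot z
+n^{1/3}\sum_d2^{-d}\gamma_dP_d(z)\Big)dz .
\end{equation}
Write $\phi_{n,j}(\pi,\gamma)=\E\log Z$ and $\langle\cdot\rangle_j$ for the Gibbs
average. Jensen's inequality and Gaussian integration by parts give
\begin{gather}
-\tfrac12\beta\xi(1)\le\phi_{n,j+1}-\phi_{n,j}\le0,\qquad
0\le\partial_{\gamma_d}\phi_{n,j}\le6\cdot4^{-d}n^{2/3},\label{bounds}\\
\partial_{\pi_l}\phi_{n,j}=\frac n2\Big(1-\E\big\langle q_{12}\mathbf 1\{\lambda^1\wedge\lambda^2\ge l\}\big\rangle_j\Big),\label{dpi}
\end{gather}
where the last derivative is one-sided at $\pi_l=0$. The function $\phi_{n,j}$ is
convex in $\gamma_d$. Let $\Theta_d\ge0$ be its second difference in $\gamma_d$
with step $\delta=n^{-1/12}$.

\begin{lemma}\label{lem2}
Consider a sequence with $j=O(n)$, $\pi$ bounded, $\gamma\in[1,2]^{\mathbf N}$,
and $\Theta_d=o(n^{7/12})$ for each $d$. Then the $z$-marginals of the Gibbs
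measures form a GG sequence.
\end{lemma}

\begin{proof}
First, $\operatorname{Var}\log Z\le Cn$, uniformly in $\gamma$. By (F1), it is
enough to bound the variance of the conditional mean of $\log Z$ given the $Y_i$,
the $P_d$, and the root field. Deleting $Y_i$ changes $\log Z$ by at most
$\frac\beta2\langle Y_i^2\rangle$, with the average taken in the system without
$Y_i$. This is bounded in $L^2$, so the $Y_i$ contribute $O(n)$ by the
Efron--Stein inequality. The other variables contribute $O(n)$ by the Gaussian
Poincar\'e inequality.

Put $H=n^{1/3}2^{-d}(P_d-\E\langle P_d\rangle)$ and
$A_\pm=\log\langle e^{\pm\delta H}\rangle$. Then $\E A_\pm\ge0$,
$\E A_++\E A_-=\Theta_d$, and $\operatorname{Var}A_\pm\le Cn$. Therefore,
\[
\delta\,\E\langle|H|\rangle\le\E\log(e^{A_+}+e^{A_-})\le\log2+\Theta_d+C\sqrt n=o(n^{7/12}).
\]
It follows that $\E\langle|P_d-\E\langle P_d\rangle|\rangle=o(n^{1/3})$. By
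Gaussian integration by parts,
$\E\langle fP_d(z^1)\rangle-\E\langle f\rangle\E\langle P_d\rangle$ equals
$-n^{1/3}2^{-d}\gamma_d$ times the expression in (F3). That expression thus tends
to zero.
\end{proof}

We also need a regularity bound. On any fixed ball,
\begin{equation}\label{reg}
\sup_z\|\nabla^iY(z)\|\le\Lambda\sqrt n\qquad(i=0,1,2,3),
\end{equation}
where the norm is that of a multilinear map into $\RR^k$. The random variable
$\Lambda$ has bounded moments and is at most $C$ w.h.p. This follows by applying
the Gaussian tail bound to each coefficient tensor on a product of nets of total
size $e^{Cn}$ \cite{Vershynin}. The same argument applies to the portfolio model.
For unit vectors $u,w,w'$, Bernstein's inequality bounds the probability that
$|\sum_ju_jw^\T(X_jX_j^\T-pI)w'|>t\sqrt p$ by $2\exp(-c\min(t^2,t\sqrt p))$.
Since $p\ge N$ for large $N$,
\begin{equation}\label{regW}
\sup_{|u|=1}\Big\|\sum_ju_j(X_jX_j^\T-pI)\Big\|\le\Lambda\sqrt{pn},
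\end{equation}
and Eq.~(\ref{reg}) also holds for $W=(W_1,\dots,W_k)$.

Let $Z_0=\int e^{-\beta|Y|^2/2}dz$. A cap of radius $1/\beta$ has measure at
least $(3\beta)^{-n}$. Thus, for $\beta\ge1$,
\begin{equation}\label{sandwich}
E_n\le-\frac2{\beta n}\log Z_0\le E_n+\frac{2\Lambda^2+2\log(3\beta)}\beta .
\end{equation}

\section{Variational formula for the ground state}\label{appB}

Here, we prove Theorem~\ref{thm1}(i). The variable $\sqrt{nE_n}$ is a
$\sqrt{\xi(1)}$-Lipschitz function of the Gaussian coefficients. It therefore
suffices to prove that $\E E_n\to\cE$. Put
$\Delta_\nu(q)=\int_q^1\nu([0,u])\,du$.

\subsection{Lower bound on the energy}

Fix $\nu$ with atoms $0\le q_0<\dots<q_L<1$ of masses $\zeta_{l+1}-\zeta_l$. Put
$\Delta_l=\Delta_\nu(q_l)$ and $T_l=\sum_{i\ge l}(\zeta_{i+1}-\zeta_i)q_i$. The
Crisanti--Sommers entropy \cite{CS} is given by
\[
2\Sigma(\nu)=\int_0^{q_L}\frac{dq}{\Delta_\nu(q)}+\log(1-q_L)
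=\frac{q_0}{\Delta_0}+\sum_{l=1}^L\frac1{\zeta_l}\log\frac{\Delta_{l-1}}{\Delta_l}+\log\Delta_L .
\]
We shall prove that
\begin{equation}\label{upper}
\limsup\frac1n\E\log Z_0\le\Sigma(\nu)-\ka\,U(\xi,1/\beta,\nu).
\end{equation}
To do so, we add the equations one at a time and follow the maximum of
\[
\Psi_j(\pi,\gamma)=\phi_{n,j}(\pi,\gamma)-\frac n2\sum_l\pi_l(1-T_l)
-6n^{2/3}\sum_d4^{-d}(\gamma_d-\tfrac32)^2 .
\]

\emph{Step 1: no equations.} We claim that, with $|\pi|=\sum_l\pi_l$,
\begin{equation}\label{psi0}
\Psi_0(\pi,\gamma)\le n\Sigma(\nu)+Cn^{2/3}+|\pi|/2 .
\end{equation}
By Eq.~(\ref{bounds}), the terms involving $\gamma$ contribute $O(n^{2/3})$. For
a standard Gaussian vector $G$ and $b>0$, we have
$\E e^{y\cdot G-(b-1)|G|^2/2}=b^{-n/2}e^{|y|^2/2b}$. Restrict this expectation to
$n\le|G|^2\le n+1$. Spherical averages of $e^{y\cdot G}$ increase with the
radius, so
\[
\log\int e^{\sqrt n\,y\cdot z}dz\le\frac n2(b-1-\log b)+\frac{|y|^2}{2b}+\frac b2+C\log n .
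\]
Take $b=b_L$, where $b_0=1/\Delta_0$ and $b_l=b_{l-1}+\zeta_l\pi_l$. The
recursion in (F1) is monotone, so we may apply it to this upper bound. Up to the
errors allowed in Eq.~(\ref{psi0}), $2\Psi_0/n$ is then at most
\begin{equation}\label{bracket}
b_L-1-\log b_L+\sum_{l=1}^L\frac1{\zeta_l}\log\frac{b_l}{b_{l-1}}+\frac{\pi_0}{b_0}-\sum_{l=0}^L\pi_l(1-T_l).
\end{equation}
We have $1-T_0=\Delta_0$ and, for $l\ge1$,
$1-T_l=\Delta_l+\zeta_lq_l=\Delta_{l-1}+\zeta_lq_{l-1}$. Hence
\[
\sum_l\pi_l(1-T_l)=\pi_0\Delta_0+\sum_{l=1}^L\frac{b_l\Delta_l-b_{l-1}\Delta_{l-1}}{\zeta_l}+b_Lq_L-b_0q_0 .
\]
Since $b_0\Delta_0=1$ and $\Delta_L=1-q_L$, the expression (\ref{bracket}) equals
\[
2\Sigma(\nu)-\sum_{l=1}^L\Big(\frac1{\zeta_l}-\frac1{\zeta_{l+1}}\Big)
\big(b_l\Delta_l-1-\log(b_l\Delta_l)\big)\le2\Sigma(\nu).
\]
This proves Eq.~(\ref{psi0}).

Raising $q_L$ slightly increases every $T_l$ by the same positive amount.
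Equation (\ref{psi0}) for the modified measure gives
$\Psi_j\le\Psi_0\le Cn-cn|\pi|$ for large $n$. On the other hand,
$\Psi_j(0,\gamma)\ge-Cn$ for $j\le k$. By Eq.~(\ref{bounds}), $\Psi_j$ is
continuous in $\gamma$ for the product topology. Thus $\Psi_j$ attains its
maximum, and every maximizer has $|\pi|\le C$. The derivative bound in
Eq.~(\ref{bounds}) also forces $\gamma\in[1,2]^{\mathbf N}$ at a maximizer. In
particular, $\max\Psi_0\le n\Sigma(\nu)+o(n)$.

\emph{Step 2: one more equation.} We claim that, uniformly in $j<k$,
\begin{equation}\label{step}
\max\Psi_{j+1}-\max\Psi_j\le-U(\xi,1/\beta,\nu)+o(1).
\end{equation}
Take any sequence $j=j_n$, and let $(\pi,\gamma)$ maximize $\Psi_{j+1}$. The
left-hand side is at most $\E\log\langle e^{-\beta Y_{j+1}^2/2}\rangle_j$ at this
point. By maximality, the second differences of $\phi_{n,j+1}$ are
$O(n^{2/3}\delta^2)=O(\sqrt n)$. By Eq.~(\ref{bounds}), the same holds for
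$\phi_{n,j}$. Lemma~\ref{lem2} shows that $\langle\cdot\rangle_j$ is a GG
sequence. Pass to any subsequence along which its overlap law converges, say to
$\tilde\nu$. By Lemma~\ref{lem1}, our bound tends to $-U(\xi,1/\beta,\tilde\nu)$,
and the overlap law of $\langle\cdot\rangle_{j+1}$ also tends to $\tilde\nu$.

At the maximizer, $\partial_{\pi_l}\Psi_{j+1}\le0$. By Eq.~(\ref{dpi}), this
means that
$\E\langle q_{12}\mathbf 1\{\lambda^1\wedge\lambda^2\ge l\}\rangle_{j+1}\ge T_l$.
Given $u<q_L$, let $l$ be the first index with $q_l>u$. Then (F2) gives
\[
\E\langle(q_{12}-u)_+\rangle_{j+1}\ge T_l-u(1-\zeta_l)=\int(q-u)_+\,\nu(dq).
\]
For $u\ge q_L$, the last integral vanishes. Hence
$\int f\,d\tilde\nu\ge\int f\,d\nu$ for every continuous nondecreasing convex $f$
on $[0,1]$. Taking $f(q)=\max(u,\xi(q))$ in Eq.~(\ref{defU}) gives
$U(\xi,1/\beta,\tilde\nu)\ge U(\xi,1/\beta,\nu)$, which proves Eq.~(\ref{step}).
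Summing over $j$ and using $\E\log Z_0\le\max\Psi_k$, we obtain
Eq.~(\ref{upper}).

\emph{Step 3: zero temperature.} Let $\Delta\in\cA_1$ have a right-continuous
step function $x$. For large $\beta$, choose $\nu([0,q])=x(q)/\beta$ for
$q<1-\chi/\beta$, and $\nu([0,q])=1$ otherwise. As $\beta\to\infty$,
\[
\frac2\beta\Sigma(\nu)\to\int_0^1\frac{dq}\Delta,\qquad
\frac2\beta U(\xi,1/\beta,\nu)\to\frac{\xi(0)}{1+D(0)}+\int_0^1\frac{\xi'\,dq}{1+D}.
\]
Equations (\ref{sandwich}) and (\ref{upper}) give
$\liminf\E E_n\ge\cF_1(\Delta)$. Approximating a general $x$ by step functions,
we conclude that $\liminf\E E_n\ge\cE$.

\subsection{Upper bound on the energy}

The mean of $\min|Y|^2$ is nondecreasing in $k$ and nonincreasing in $n$, and
$\cE$ is $\xi(1)$-Lipschitz in $\ka$. We may therefore assume that $\ka=K/M$ with
integers $K$ and $M$, that $n$ runs through the multiples of $M$, and that
$k=\ka n$. Set $\pi=0$ and $j=k-K$, and define
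\[
I_n(\gamma)=\phi_{n,j+K}(0,\gamma)-\phi_{n-M,j}(0,\gamma).
\]
Let $\E_\gamma$ average over independent $\gamma_d$, uniform on $[1,2]$. The
$I_n$ telescope, and the perturbation changes $\phi$ by $O(n^{2/3})$. Thus
\begin{equation}\label{tele}
0\ge\liminf\frac1n\E\log Z_0\ge\frac1M\liminf\E_\gamma I_n .
\end{equation}

\emph{Step 1: removing dimensions.} Let $G$ be an independent $M\times n$ matrix
with independent, identically distributed centered Gaussian entries. Let $Z_G$ be
the partition function (\ref{defZ}) with $dz$ replaced by the uniform probability
measure on $\Sp_1\cap\ker G$. By rotation invariance, this is the model in
dimension $n-M$, with $\gamma$ multiplied by $1+O(1/n)$. Equation (\ref{bounds})
gives $\E\log Z_G=\phi_{n-M,j}+o(1)$. Since $\E_GZ_G=Z$, Jensen's inequality and
Eq.~(\ref{bounds}) imply that $I_n\ge-C$.

For a sharper bound, write $G=G_1+\sqrt\eta\,G_2$, with independent standard
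Gaussian matrices and $\eta>0$. Let $p_\epsilon$ be the density of
$N(0,\epsilon I_M)$, and let $f$ be the integrand of $Z$. Then
\[
\lim_{\epsilon\to0}\int f(z)p_\epsilon(Gz)\,dz=c(G)Z_G,\qquad
c(G)=p_{1/2}(0)\,\frac{\Gamma(n/2)}{\Gamma((n-M)/2)}\det(GG^\T)^{-1/2},
\]
where $c(G)$ is the density of $Gz$ at zero under $dz$. For unit $z$, we have
$\E_{G_2}p_\epsilon(Gz)=p_{\epsilon+\eta}(G_1z)$. Fatou's lemma thus gives
$\E_{G_2}[c(G)Z_G]\le Z\langle p_\eta(G_1z)\rangle_j$. Moreover,
$\E\log c(G)\to\log p_{1+\eta}(0)$. Jensen's inequality in $G_2$ now yields,
uniformly in $\gamma$,
\begin{equation}\label{incr}
I_n\ge\E\log\Big\langle e^{-\frac\beta2\sum_{i=j+1}^{j+K}Y_i^2}\Big\rangle_j
-\E\log\Big\langle e^{-|G_1z|^2/2\eta}\Big\rangle_j-\frac M2\log(1+1/\eta)-o(1).
\end{equation}

\emph{Step 2: choice of the perturbation.} Convexity and Eq.~(\ref{bounds}) give
$\E_\gamma\Theta_d\le6\cdot4^{-d}n^{2/3}\delta^2$. Hence
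$\E_\gamma\sum_d\Theta_d\le2\sqrt n$. Along a subsequence that attains the last
lower limit in Eq.~(\ref{tele}), choose $\gamma=\gamma(n)$ such that
\[
I_n(\gamma)+n^{-13/24}\sum_d\Theta_d\le\E_\gamma I_n+o(1).
\]
Since $I_n\ge-C$, we have $\Theta_d=O(n^{13/24})$, so Lemma~\ref{lem2} applies.
Pass to a further subsequence along which the overlap law tends to some $\nu$.
Apply Lemma~\ref{lem1} to both averages in Eq.~(\ref{incr}). With
$\mathrm{id}(q)=q$, we obtain
\begin{equation}\label{lower}
\liminf\frac1n\E\log Z_0\ge U(\mathrm{id},\eta,\nu)-\ka\,U(\xi,1/\beta,\nu)-\frac12\log(1+1/\eta).
\end{equation}

\emph{Step 3: zero temperature.} Take $\eta=\beta^{-2}$. Define
$\Delta\in\cA_1$ by $\chi=1/\beta$ and $x(q)=\beta\nu([0,q])$. Then
$\frac2\beta U(\mathrm{id},\eta,\nu)=\int_0^1dq/\Delta$. With
$\bar D=D-\xi'(1)/\beta\ge0$, we also have
\[
\frac2\beta U(\xi,1/\beta,\nu)=\frac{\xi(0)}{1+\bar D(0)}+\int_0^1\frac{\xi'\,dq}{1+\bar D}
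\le\frac{\xi(0)}{1+D(0)}+\int_0^1\frac{\xi'\,dq}{1+D}+\frac{\xi(1)\xi'(1)}\beta .
\]
By Eqs.~(\ref{sandwich}) and (\ref{lower}),
\[
\limsup\E E_n\le\cE+\frac{\ka\xi(1)\xi'(1)+\log(1+\beta^2)}\beta .
\]
Letting $\beta\to\infty$ completes the proof of Theorem~\ref{thm1}(i).

\section{Solution of the quadratic variational problem}\label{appC}

Here, we prove parts (a) and (b) of Theorem~\ref{thm2}.

\emph{Step 1: the replica symmetric range.} For constant $\Delta=\chi$, put
$t=\chi\xi'(\rho)/(1+\chi\xi'(\rho))\in(0,1)$. Then
\[
\cF_\rho(\chi)=(1-t)\big(\ka\xi(\rho)-\rho\xi'(\rho)/t\big).
\]
The supremum over $t$ is $\cE_\RS(\rho)$. It is attained at
$t^2=\rho\xi'(\rho)/(\ka\xi(\rho))$ when this number is less than one. In
particular, $\cE\ge\cE_\RS\ge0$.

Now let $\rho\le\rho_0$ and $\Delta\in\cA_\rho$. Let
$\mathsf a,\mathsf b,\mathsf u$ be independent variables in $[0,\rho]$ with
distribution functions $\xi(q)/\xi(\rho)$, $\xi'(q)/\xi'(\rho)$, and $q/\rho$,
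respectively. By Eq.~(\ref{defD}),
\[
D(q)=\xi'(\rho)\,\E\Delta(q\vee\mathsf b),\qquad
\cF_\rho(\Delta)=\ka\xi(\rho)\,\E\frac1{1+D(\mathsf a)}-\rho\,\E\frac1{\Delta(\mathsf u)} .
\]
Since $\xi\xi'/q$ decreases on $(0,\rho]$, the variable $\mathsf a\vee\mathsf b$
is stochastically smaller than $\mathsf u$. Put
$1/\bar\chi=\E[1/\Delta(\mathsf u)]$. Then
\[
\E\frac1{1+D(\mathsf a)}\le\E\frac1{1+\xi'(\rho)\Delta(\mathsf a\vee\mathsf b)}
\le\E\frac1{1+\xi'(\rho)\Delta(\mathsf u)}\le\frac1{1+\xi'(\rho)\bar\chi}.
\]
The three inequalities use, in order, Jensen's inequality, the monotonicity of
$\Delta$, and the concavity of $v\mapsto v/(v+\xi'(\rho))$. Hence
$\cF_\rho(\Delta)\le\cF_\rho(\bar\chi)$, and $\cE=\cE_\RS$ on $(0,\rho_0]$.

\emph{Step 2: change of radius.} For $\Delta\in\cA_\rho$, put
$\omega(q)=1+2\int_q^\rho\Delta\,du$ and $g=\Delta/\omega$. Then
$1+D=\omega(1+\xi'g)$ and $\omega'=-2g\omega$. For $\rho'<\rho$, the restriction
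$\tilde\Delta$ of $\Delta/\omega(\rho')$ to $[0,\rho']$ lies in $\cA_{\rho'}$,
and it satisfies $1+\tilde D=(1+D)/\omega(\rho')$. Consequently,
\begin{equation}\label{split}
\cF_\rho(\Delta)=\frac{\cF_{\rho'}(\tilde\Delta)}{\omega(\rho')}
+\int_{\rho'}^\rho\left(\frac{\ka\xi'}{1+\xi'g}-\frac1g\right)\frac{dq}\omega .
\end{equation}
The integrand is negative because $\ka<1$, and $\omega\ge1$. Thus $\cE$ is
nonincreasing in $\rho$. If $t_0\ge1$, then $\rho_\RS\le\rho_0$, and part (a)
follows.

\emph{Step 3: the candidate is an upper bound.} Suppose that $t_0<1$. Put
\[
\tau=th(t),\quad q=\tau-\xi_1/2,\quad y=2h^2(1-t)^2(1-\ka t^2),\quad
g_*=\frac1{2h(1-t)},\quad A=\ka t^2,\quad B=\ka t^3 .
\]
Then $\xi'(q)=2\tau$. If $\xi_1>0$, the condition that defines $\rho_0$ reads
$1-\ka t_0^2=2\rho_0/\xi'(\rho_0)$. It follows that $t=t_0$ corresponds to
$q=\rho_0$, that $y(\rho_0)=\ka\xi(\rho_0)(1-t_0)^2=\cE_\RS(\rho_0)$, and that
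$g_*(\rho_0)$ is the optimal constant of Step 1. If $\xi_1=0$, then
$t_0=\rho_0=0$, and $\cF_0\equiv\ka\xi_0=y(0)$.

By Eq.~(\ref{defh}), $q$ increases with $t$. Differentiation gives
\begin{equation}\label{tprime}
\frac{dt}{dq}=\frac{t(2-3A+B)}{2\tau(1-B)},\qquad
\frac{dy}{dq}=-2h(1-t)(2-\ka t-\ka t^2).
\end{equation}
For $\rho_0<q<\rho_*$, define
\[
K_q(g)=\frac{\ka\xi'(q)}{1+\xi'(q)g}-\frac1g-2y(q)g .
\]
The function $g^2K_q'(g)=1-\ka\big(\xi'g/(1+\xi'g)\big)^2-2yg^2$ is strictly
decreasing and vanishes at $g_*$. Thus $g_*$ is the unique maximizer of $K_q$.
Substitution gives $K_q(g_*)=y'(q)$, which is Eq.~(\ref{ode}).

Insert $(y/\omega)'=(y'+2gy)/\omega$ into Eq.~(\ref{split}) with $\rho'=\rho_0$.
For $\rho_0<\rho\le\rho_*$, we obtain
\begin{equation}\label{verify}
y(\rho)-\cF_\rho(\Delta)=\frac{y(\rho_0)-\cF_{\rho_0}(\tilde\Delta)}{\omega(\rho_0)}
+\int_{\rho_0}^\rho\frac{K_q(g_*(q))-K_q(g(q))}{\omega(q)}\,dq .
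\end{equation}
Both terms on the right are nonnegative, so $\cE\le y$. In particular,
$\cE(\rho_*)=0$. By Step 2, $\cE=0$ for all $\rho\ge\rho_*$.

\emph{Step 4: the bound is attained.} Let $\rho_0<\rho<\rho_*$. The integral in
Eq.~(\ref{verify}) vanishes exactly when $g=g_*$, that is, when
\begin{equation}\label{optD}
\Delta(q)=g_*(q)\exp\Big(2\int_q^\rho g_*\,du\Big),\qquad\rho_0\le q\le\rho .
\end{equation}
Extend this function as a constant to $[0,\rho_0]$. Then
$\tilde\Delta=g_*(\rho_0)$, so the first term in Eq.~(\ref{verify}) vanishes as
well. It remains to check that $\Delta\in\cA_\rho$. On $(\rho_0,\rho)$,
Eq.~(\ref{tprime}) gives
\begin{equation}\label{xform}
x=-\Delta'=\Big(2g_*-\frac{g_*'}{g_*}\Big)\Delta=\frac{3A}{2\tau(1-B)}\Delta>0,\qquad
\frac{\tau x'}{x}=\frac{2-9A+8B-B^2}{2(1-B)^2}.
\end{equation}
The function $x$ is bounded, since $A/\tau=\ka t/h$. The last numerator is
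decreasing in $\ka$, and so
\[
2-9\ka t^2+8\ka t^3-\ka^2t^6\ \ge\ 2-9t^2+8t^3-t^6=(1-t)^3(2+6t+3t^2+t^3)>0 .
\]
Hence $x$ is strictly increasing on $(\rho_0,\rho)$. This proves that
$\Delta\in\cA_\rho$ and that $\cE=y$. By Eq.~(\ref{verify}), every maximizer
satisfies Eq.~(\ref{optD}).

\emph{Step 5: the thresholds differ.} Since $\cE\ge\cE_\RS$, we have
$\rho_*\ge\rho_\RS$. Suppose that equality holds. In Eq.~(\ref{verify}), take
$\rho=\rho_*$ and $\Delta=\chi$, multiply by $\chi$, and let $\chi\to\infty$. The
left-hand side tends to $\rho_*-\ka\xi(\rho_*)/\xi'(\rho_*)=0$. On the right,
$g=\chi/\omega\to1/(2(\rho_*-q))$. Fatou's lemma forces $g_*=1/(2(\rho_*-q))$ on
$(\rho_0,\rho_*)$. Then $g_*'=2g_*^2$, which contradicts Eq.~(\ref{xform}). Thus
$\rho_*>\rho_\RS$.

\section{From approximate to exact solutions}\label{appD}

\begin{lemma}\label{lem3}
Let $0<\ka<1$ and $\rho>0$. Let $F$ be either the Gaussian system $Y$ or the
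system $W$ of Eq.~(\ref{reduce}). There are $c_0,d_0>0$ such that the following
holds w.h.p. If some $z$ satisfies $d:=\rho-|z|^2\in(0,d_0]$ and
$|F(z)|\le c_0d\sqrt n$, then $F$ has a zero on $\Sp_\rho$.
\end{lemma}

\begin{proof}
We work on the event $\Lambda\le C$ of Eq.~(\ref{reg}). We first show that there
is $c_1>0$ with the following property w.h.p. For every $z$ with
$\rho/2\le|z|^2\le\rho$ and every unit $u\in\RR^k$, there is a unit vector $v$
such that
\begin{equation}\label{dir}
v\perp z,\qquad\nabla F(z)v=0,\qquad u\cdot\nabla^2F(z)[v,v]\le-c_1\sqrt n .
\end{equation}

Fix $(z,u)$. Let $J$ be the restriction of $\nabla F(z)$ to $z^\perp$. Let $B$ be
the compression of $u\cdot\nabla^2F(z)$ to $\ker J$, whose dimension is almost
surely $n'=n-1-k\ge cn$.

For $F=Y$, we have $J=\sqrt{\xi'(|z|^2)}\,G$, with $G$ standard Gaussian. Given
$J$, the matrix $B$ is a GOE matrix with off-diagonal variance
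$\xi''(|z|^2)\ge c$. For $F=W$, condition on the vectors $X_j^\T(a+z)$ and rotate
each of them to the first axis of $\RR^p$. This shows that $J$ is a standard
Gaussian matrix $G$ with its rows multiplied by the independent factors
$\sqrt{2/p}\,|X_j^\T(a+z)|$. It also shows that, given $J$,
\[
B=\sqrt{2/p}\,\sum_ju_j(\tilde X_j\tilde X_j^\T-pI),
\]
with independent standard Gaussian $n'\times(p-1)$ matrices $\tilde X_j$.

In both cases, $|\E\tr B|\le Cn$ and $\E\tr B^2\ge cn^2$. By Eq.~(\ref{reg}),
$\E\tr B^4\le Cn^3$. H\"older's inequality gives $\E\tr|B|\ge cn^{3/2}$, and so
the negative part satisfies $\E\tr B_-\ge cn^{3/2}$. The variable $\tr B_-$ is a
$C\sqrt n$-Lipschitz function of the Gaussian entries. For $W$, this holds on the
convex set $\{\max_j\|\tilde X_j\|_{\rm F}^2\le2np\}$, whose complement has
probability at most $e^{-cn^2}$. By Gaussian concentration, $\tr B_-\ge cn^{3/2}$
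outside an event of probability $e^{-cn^2}$. Together with $\|B\|\le C\sqrt n$,
this gives, for some $c_1,\delta>0$:
\begin{itemize}
\item[(a)] $B$ has at least $2\delta n$ eigenvalues below $-2c_1\sqrt n$.
\end{itemize}
Outside an event of probability $e^{-cn^2}$, we also have, for some $c_2>0$:
\begin{itemize}
\item[(b)] At most $\delta n$ of the $k$ singular values of $J$ are below
$c_2\sqrt n$.
\end{itemize}
To see this, let $\sigma_i(G)$ be the singular values of $G$. The function
$\sum_i\big(\tfrac12(1-\sqrt\ka)\sqrt n-\sigma_i(G)\big)_+$ is
$\sqrt k$-Lipschitz and vanishes w.h.p. Gaussian concentration then gives (b) for
$G$, with $\delta/2$ in place of $\delta$. For $W$, the probability that more
than $\delta n/2$ row factors are below one is at most $2^ke^{-c\delta np}$.

By a union bound, (a) and (b) hold w.h.p.\ at all points of a $1/n$-net of pairs
$(z',u')$, which has size $e^{O(n\log n)}$. Given any $(z,u)$, take the nearest
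net point. By Eq.~(\ref{reg}) and (b), at most $\delta n$ singular values of $J$
at $z$ are below $c_2\sqrt n/2$. In the subspace given by (a) at $(z',u')$,
choose a unit vector $v'$ orthogonal to the corresponding right singular vectors.
We have $|v'\cdot z|\le1/n$ and $|\nabla F(z)v'|\le C/\sqrt n$. Hence $v'$ is
within $C/n$ of $\ker J$ at $z$, and its normalized projection satisfies
Eq.~(\ref{dir}).

Now put $c_0=c_1/8$, take $d_0\le\rho/2$, and suppose that
$y:=|F(z)|/\sqrt n\le c_0d$. Take $u=F(z)/|F(z)|$, or any $u$ if $F(z)=0$. Move
to $z_+=z+\sqrt{\theta d}\,v$, where $\theta>0$ is a small constant. The new gap
is $d_+=(1-\theta)d$, and Taylor's formula gives
\[
y_+\le\big(y^2-c_1\theta dy+C\theta^2d^2\big)^{1/2}+C(\theta d)^{3/2}.
\]
The expression under the root is convex in $y$. For small $\theta$, it is at most
$c_0^2d^2(1-2\theta)^2$ both at $y=0$ and at $y=c_0d$. For small $d_0$, the last
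term is at most $c_0\theta d$. Thus $y_+\le c_0d_+$, and the step can be
repeated. The step lengths decrease geometrically, so the iterates converge to a
zero of $F$ on $\Sp_\rho$.
\end{proof}

\emph{Proof of Theorem~\ref{thm1}(ii).} Take $x=1$ and $\chi\to0$ in
Eq.~(\ref{kstar}). The numerator and the denominator both equal
$\log(1/\chi)+O(1)$, so $\ka_*\le1$. If $\ka\le\ka_*$, then $\cF_\rho\le0$ on
$\cA_\rho$, and so $\cE=0$. If $\ka>\ka_*$, there is $\Delta$ such that
$b\cF_\rho(b\Delta)$ has a positive limit as $b\to\infty$, and so $\cE>0$.

Next, $\ka_*$ is continuous in $\rho$. Indeed, after rescaling to $[0,1]$, a
small change of $\rho$ leaves $\xi(0)$ unchanged and multiplies $\xi'$ by a
function uniformly close to one. By the first expression in Eq.~(\ref{defD}), the
same is true of $D$, uniformly in $\Delta$. If $\ka<\ka_*(\rho)$, we can
therefore choose $\rho'\in(\rho-d_0,\rho)$ with $\cE(\rho')=0$. By part (i), a
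minimizer on $\Sp_{\rho'}$ satisfies the hypothesis of Lemma~\ref{lem3} w.h.p.
\qed

The last statement of Theorem~\ref{thm2} follows in the same way, because
$\cE>0$ for $\rho<\rho_*$ and $\cE=0$ for $\rho\ge\rho_*$.

Theorems~\ref{thm1} and \ref{thm2} remain valid if each random constant term is
replaced by the number $\pm\sqrt{\xi_0}$. The two systems can be coupled so that,
after a rotation of $\RR^k$, they differ by a constant vector whose norm is
bounded in probability. Moreover, the proof of Lemma~\ref{lem3} does not involve
the constant terms.

\section{Frontiers of the primal and dual problems}\label{appE}

Here, we prove Theorem~\ref{thm3}. Let $0<\ka<1$, let $\xi(q)=(1+q)^2$, and write
$\mathbf 1=(1,\dots,1)\in\RR^k$. The law of $W$ does not depend on the unit
vector $a$.

\emph{Step 1: comparison with Gaussian equations.} Fix $\rho$, $\beta$, and
$V\in\RR$. For a probability measure $\Pi$ on $\Sp_\rho$, put
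$A_W=\int e^{-\beta(W_1-V)^2/2}d\Pi$, and define $A_Y$ in the same way. At any
fixed number of points, the values of $W_1$ form a normalized sum of $p$
independent vectors with bounded third moments and the covariance of $Y_1$. By
the central limit theorem for smooth test functions, $\E A_W^b-\E A_Y^b\to0$ for
each positive integer $b$, uniformly in $\Pi$. Both variables lie in $(0,1]$, and
their logarithms are bounded in $L^2$ by Jensen's inequality. Truncating the
logarithm and approximating it by polynomials gives
$\E\log A_W-\E\log A_Y\to0$, uniformly in $\Pi$.

We may therefore replace the $k$ equations one at a time, changing the mean
log-partition function by $o(n)$ in total. Both log-partition functions have
variance $O(n)$, by the Efron--Stein argument of Lemma~\ref{lem2}. Equation
(\ref{sandwich}) applies to both shifted systems. Letting $n\to\infty$ and then
$\beta\to\infty$, we obtain
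\begin{equation}\label{univ}
\frac1n\min_{\Sp_\rho}|W-V\mathbf 1|^2-\frac1n\min_{\Sp_\rho}|Y-V\mathbf 1|^2\to0
\quad\text{in probability.}
\end{equation}
The projection of $Y$ orthogonal to $\mathbf 1$ is a Gaussian system of $k-1$
equations. By Theorem~\ref{thm1}(i), the second minimum is thus at least
$\cE(\rho)-o(1)$ for every $V$. For $V=0$, it tends to $\cE(\rho)$.

\emph{Step 2: a bound for all balanced portfolios.} Let $w$ be balanced, with
$e^\T w=N$, return $R$, and risk $N\ve$. In Eq.~(\ref{reduce}), we then have
$W(z)=V\mathbf 1$ for some $V$. By Eq.~(\ref{regW}), w.h.p.\
$|V|\le C(1+|z|^2)$ for all such $w$ simultaneously. Hence
\begin{equation}\label{riskq}
\ve=\frac{s^2\alpha}2\,q_w\,(1+o(1)),\qquad q_w=b_N(R)(1+|z|^2),
\end{equation}
uniformly in $w$.

Fix a small $\delta>0$. Consider $n^{-1/2}\min_{\Sp_\rho}|W-V\mathbf 1|$ as a
function of $(a,\sqrt\rho,V)$. Here, $a$ ranges over the unit circle of
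$\mathrm{span}(e,r)$, $0\le\rho\le\rho_*-\delta$, and $|V|\le CQ$. By
Eq.~(\ref{regW}), this function has a bounded Lipschitz constant w.h.p. By
Step 1, at each fixed point with $\rho>0$, it is at least
$\sqrt{\cE(\rho_*-\delta)}-o(1)$, where $\cE(\rho_*-\delta)>0$. A finite net
shows that w.h.p.\ it vanishes nowhere. Consequently, w.h.p.\ every balanced
portfolio with $e^\T w=N$ satisfies
\begin{equation}\label{allw}
q_w\ge(Q-\delta)\,b_N(R),
\end{equation}
whatever its return $R$.

\emph{Step 3: construction.} Fix $\rho>\rho_*$ and a deterministic sequence
$R_N$. Apply Eq.~(\ref{univ}) with $V=0$ at a squared radius slightly below
$\rho$, and then apply Lemma~\ref{lem3}. This gives a zero of $W$ on $\Sp_\rho$
w.h.p. By Eq.~(\ref{reduce}), the corresponding portfolio meets the budget, has
return $R_N$, and satisfies exactly
\begin{equation}\label{exact}
\frac{\cH_j(w)}N=\frac{s^2p}{2N}\,b_N(R_N)(1+\rho)\qquad\text{for all }j .
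\end{equation}

\emph{Step 4: conclusion.} For part (i), Eqs.~(\ref{riskq}) and (\ref{allw}) give
the lower bound on $\ve_N(R)$. Equation (\ref{exact}) with $R_N=R$ and
$\rho\downarrow\rho_*$ gives the upper bound.

For part (ii), Eqs.~(\ref{riskq}) and (\ref{allw}) give the infeasibility
statement and the upper bound on $R'_N$. If $\ve'>s^2\alpha Q/2$, take
$\rho>\rho_*$ with $s^2\alpha(1+\rho)/2<\ve'$. Choose $R_N\ge m_N$ so that the
right-hand side of Eq.~(\ref{exact}) equals $\ve'$. Then $R'_N(\ve')\ge R_N$
w.h.p., and letting $\rho\downarrow\rho_*$ gives the lower bound. In both parts,
the limit of $q_w$ follows from Eq.~(\ref{riskq}).

For part (iii), the Cauchy--Schwarz inequality gives
$R^2\le(m_N^2+\sigma_N^2)\,b_N(R)$. With Eqs.~(\ref{riskq}) and (\ref{allw}),
this is the upper bound. Part (i) at $R=m+\sigma^2/m$ gives the lower bound.

Finally, let $\ka>1$. For large $N$, we have $k>N$ and $p\ge N$. The $N$
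quadratic forms $\cH_j-\cH_1$, $2\le j\le N+1$, then have a joint density. Their
resultant is almost surely nonzero, so the only balanced vector is $w=0$, which
violates the budget constraint. \qed

\end{document}
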